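# How Bad Must the GAN Be? A Limit Theorem and a Sharp Threshold for Sobolev-Regularized Semi-supervised GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(K+1)$-class discriminator of a semi-supervised GAN can learn from few labels, but existing theory does not say 1) which classifier a given generator produces, or 2) how bad the generator has to be. We answer both questions for globally optimal discriminators trained with instance noise against a fixed generator, on a torus of dimension at least two, under a first-order Sobolev penalty whose length scale tends to zero. Under a regularity assumption on the densities, the prediction is constant on certain *islands*, and the generator induces an explicit metric outside them. Barring ties, labels reach unlabeled islands by single linkage in this metric, and reach the other points by the nearest-neighbor rule. Islands form only where the data density exceeds $r_K$ times the generator density, with $r_2=2e$. For continuous, uniformly bounded generators that do not see the labels, $r_K$ is a sharp threshold between chance and near-perfect accuracy on tightly wound spirals. Nevertheless, separated clusters can be learned from one label each with a generator arbitrarily close to the data in total variation.

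## 1 Introduction

A semi-supervised GAN [17] adds a fake class to a $K$-class classifier. Labeled points are assigned to their own class, generated points to the fake class, and unlabeled points to any true class. The method works well in practice, and it has often worked best when the generated images are poor.

Dai et al. [7] asked how the generator helps, and why good samples and good classification seem to conflict. They argued that a perfect generator is useless, whereas a *complement generator* yields correct decision boundaries. Their positive result assumes that the learned features already separate the classes. It therefore leaves open how a label travels along a cluster, and it does not cover generators between the two extremes. Some inductive bias must enter any answer: with unlimited capacity and no regularization, the unsupervised loss places no constraint on the classifier, whatever the generator [13].

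In this work, we take the inductive bias to be a Sobolev penalty that does not depend on the data, and we solve the resulting non-convex problem as the length scale of the penalty tends to zero. All results concern global minimizers for a fixed generator, on a torus of dimension $d\ge2$.

First, we identify the mechanism. The true-fake loss is symmetric in the classes, but together with the penalty it breaks this symmetry where the data density $p$ is large enough relative to the generator density $q$. For two classes the condition is $p>2e\,q+(2+4e)\lambda$, where $\lambda$ is the weight of the penalty (Proposition 1).

Second, we identify the classifier (Theorem 1). Assume that the region of broken symmetry consists of finitely many separated islands, and that the densities are continuous off their boundaries. Then the discriminator performs single linkage followed by nearest-neighbor classification, in a metric determined by $p$ and $q$. This specifies the classifier up to ties and conflicting labels within an island. The theorem holds for a general family of class-symmetric losses, including the full discriminator objective of [7] and entropy minimization [10].

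Third, we determine in what sense the generator must be bad. The relevant quantity is $\sup p/q$, and its critical value is a constant $r_K$. On tightly wound spirals, with continuous and uniformly bounded generators that do not see the labels, no fixed number of labels beats chance below $r_K$, while $O(K\log K)$ labels suffice for a suitable generator above it (Theorem 2). Unrealistic samples are not needed. For separated clusters and small $\lambda$, it is enough to undersample a thin network inside each cluster (Corollary 3).

## 2 Related Work

Besides [7], the closest analyses are [12] and [13]. Kumar et al. [12] argue informally that fake samples should be neither too weak nor too strong, and they measure lower prediction entropy with feature matching than with the standard generator loss. Our transition is a rigorous counterpart of their picture. Liu and Xiang [13] prove correctness with a weaker condition on the generator than [7], but they also assume a geometric property of the learned features. We make no assumption about the trained discriminator other than optimality.

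Several methods build in by design what emerges here from the loss. Examples are classification by level sets [16], density-based distances [4, 5], double-well potentials on graphs [3], and spanning forests obtained as limits of graph energies [6]. A Dirichlet penalty alone is known to degenerate with finitely many labels when $d\ge2$ [14].

Our tools come from mathematical physics. The pointwise problem resembles the mean-field Potts model [8]. The metric is an Agmon metric [1], which governs tunneling between wells in linear problems [11]. Spanning forests describe ground states of spin systems with widely separated couplings [15], and folding by reflections is standard for phase-transition systems [2]. Our main technical step is a quantitative folding inequality (Lemma 3). It resolves exponentially weak interactions between islands without any expansion near their boundaries.

## 3 Theoretical Analysis

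Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $K\ge2$. Fix a nonempty labeled set $\{(x_i,y_i)\}_{i=1}^n$ with distinct $x_i$. Let $p$ and $q$ be bounded densities of the data and the generator.

The discriminator has logits $g\in H^1(\mathcal X;\mathbb R^K)$, its fake logit is zero, and it predicts $\arg\max_k g_k(x)$. For $z\in\mathbb R^K$, let $S(z)=\sum_ke^{z_k}$ and $\pi_k(z)=e^{z_k}/S(z)$. The *GAN losses* [17] on labeled, unlabeled and generated points are
$$\ell_y=-\log\pi_y,\qquad \ell_U=\log(1+1/S),\qquad \ell_G=\log(1+S).$$

As in the experiments of [7], inputs receive instance noise. Its density is $\rho_h=h^{-d}\rho(\cdot/h)$, where $\rho$ is a Lipschitz density supported in the unit ball. For fixed $\lambda>0$, the discriminator minimizes
$$J_h(g)=\frac1n\sum_i\int\rho_h(x-x_i)\,\ell_{y_i}(g)+\int\big(p_h\ell_U(g)+q_h\ell_G(g)\big)+\frac\lambda2\int\big(|g|^2+h^2|\nabla g|^2\big).\tag{1}$$
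Here $p_h$ and $q_h$ are the densities of the noisy unlabeled and generated training points. We assume throughout that
$$\|p_h-\rho_h*p\|_\infty+\|q_h-\rho_h*q\|_\infty\to0\quad\text{as }h\to0.\tag{2}$$
This is trivial for the population objective. It also covers i.i.d. samples of size $\gg h^{-d}\log(1/h)$, with probability tending to one (Section 7.3).

We call $\ell_U,\ell_G$ *admissible* if they are $C^2$, are invariant under permutations of the coordinates, and have bounded first and second derivatives. The GAN losses are admissible, and they remain so when the conditional entropy term of [7] is added. Theorem 1 allows any admissible losses. The other results use the GAN losses.

### 3.1 Decided and Undecided Points

Dropping the labels and the gradient from (1) leaves the pointwise objective
$$W(x,z)=\lambda^{-1}\big(p(x)\ell_U(z)+q(x)\ell_G(z)\big)+\tfrac12|z|^2 .$$
We call $x$ *decided* if every global minimizer of $W(x,\cdot)$ has a unique largest coordinate. We call $x$ *undecided* if the global minimizer $z^*(x)$ is unique and has a positive definite Hessian. In that case symmetry forces $z^*(x)=m(x)\mathbf 1$, and we set
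$$\kappa(x)=\sqrt{(\partial_{z_1z_1}W-\partial_{z_1z_2}W)(x,z^*(x))}>0 .$$

The threshold between the two cases comes from a finite-dimensional problem. Define
$$m_K=\sup\big\{m\ge0:\ m\mathbf 1\text{ maximizes }S\text{ on the sphere }|z|=m\sqrt K\big\},\qquad r_K=Ke^{m_K}.$$

**Proposition 1.** *We have $Ke^{\sqrt{2/K}}\le r_K\le eK$, so $r_2=2e$. For the GAN losses:*

1. *A point is undecided if $p<r_Kq+2(1+r_K)\lambda$, and decided if $p>r_Kq+K(1+r_K)\lambda$.*
2. *If the values $(p,q)$ are not undecided, then all values $(p',q')$ with $p'>p$ and $q'\le q$ are decided.*
3. *At an undecided point, $\kappa=\sqrt{1-m}$, where $m$ is the unique solution of*
$$p=qKe^m+\lambda Km(1+Ke^m).\tag{3}$$

The proof is in Section 7.1. Intuitively, the loss asks for $S\approx p/q$. When this ratio is small, the cheapest way to reach it is to move all logits together. When it is large, raising a single logit is cheaper, so the discriminator must choose a class. The same pointwise transition occurs with Gaussian and Laplace kernel penalties (Section 7.4).

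### 3.2 General Generator

**Assumption 1. Finitely many islands.** *There are finitely many, possibly zero, connected open sets $O_a$ with disjoint closures $I_a$ such that (1) all points of each $O_a$ are decided, and all points of $\Omega=\mathcal X\setminus\bigcup_aI_a$ are undecided; (2) $p$ and $q$ are continuous on $\Omega$ and on each $O_a$; (3) no labeled point lies on any $\partial O_a$.*

For the GAN losses with $K=2$ and smooth densities, this holds for almost every $\lambda$ (Section 7.3). In the applications below we verify it directly for all $K$.

We call the $I_a$ *islands*. A *site* is an island or a labeled point in $\Omega$. A site is *labeled* if it contains a labeled point. Set $\kappa=0$ on the islands, and define the *generator metric*
$$d_G(x,x')=\inf_\gamma\int_\gamma\kappa\,ds,$$
where $\gamma$ ranges over polygonal paths from $x$ to $x'$. Each island has diameter zero, and distinct sites are at positive distance.

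**Theorem 1.** *Let the losses be admissible, let Assumption 1 hold, and fix $\mu>0$. For all sufficiently small $h$ and every global minimizer $g$ of (1), each site $T$ can be assigned a class $Y(T)$ with the following properties.*

1. ***Labels.*** *A labeled site has the label of one of its labeled points.*
2. ***Linkage.*** *Let $\mathcal T$ be a nonempty family of unlabeled sites with a common class. If a unique pair $T\in\mathcal T$, $T'\notin\mathcal T$ minimizes $d_G(T,T')$, then $Y(T')=Y(T)$.*
3. ***Prediction.*** *Let $x$ be at Euclidean distance at least $\mu$ from the labeled points. If $x$ is closer in $d_G$, by at least $\mu$, to some site of class $k$ than to every site of another class, then $g_k(x)>g_j(x)$ for all $j\ne k$.*

The proof is in Section 7.2. It also shows that, outside the sites, the logit margin in part 3 is $\exp(-(D+o(1))/h)$, where $D$ is the $d_G$-distance to the nearest site.

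Part 2 describes single linkage. Suppose the distances between sites are distinct. Scan the pairs of sites in order of increasing distance, and merge their groups unless both groups contain a labeled site. At each merge, one group is unlabeled and the current pair is the shortest one leaving it. By induction, every final group has the class of its one labeled site.

### 3.3 Perfect Generator

**Corollary 1.** *If $p$ and $q$ are continuous and $p\le r_Kq$, there are no islands. Away from ties and labeled points, the classifier converges to the $1$-nearest-neighbor rule on the labeled set in the metric $d_G$. If $q=p$, then $\kappa$ is an increasing function of $p$ with values in $[1,\sqrt{1+\log K})$.*

*Proof.* Apply Proposition 1 and Theorem 1. When $q=p$, Eq. (3) reads $p\frac{Ke^m-1}{Ke^m+1}+\lambda Km=0$. Its solution lies in $(-\log K,0]$ and decreases with $p$. ∎

A perfect generator thus uses the unlabeled data in the wrong direction. It makes paths through the data longer than paths through empty space.

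### 3.4 Complement Generator

We say that the data are *clustered at level $\epsilon>0$* if $p$ is continuous, $F=\{p>\epsilon\}$ has finitely many components with disjoint closures, and each component has one true class. We also require that the labeled points lie in $F$, are labeled correctly, and meet every component.

**Corollary 2.** *Let the data be clustered at level $\epsilon$, let $r>r_K$, and let*
$$\lambda<\frac{(1-r_K/r)\,\epsilon}{K(1+r_K)}.\tag{4}$$
*Suppose $q$ is continuous off $\partial F$, with $q\le p/r$ on $F$ and $q\ge p/r_K$ outside $\overline F$. Then the volume of the misclassified part of $F$ tends to zero as $h\to0$.*

*Proof.* By Proposition 1, the islands are the closures of the clusters. Apply parts 1 and 3 of Theorem 1. ∎

The case $q=0$ on $F$ gives the conclusion sought in [7], now in the input space and for clusters of any shape.

A generator can also be too bad. Suppose $q=0$ on a connected set on which $p>K(1+r_K)\lambda$. Under Assumption 1, this set lies in one island and receives one class, however many classes it contains.

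## 4 Case Study on Synthetic Data

We now show that $r_K$ is a threshold for learning, using a version of the four-spins data of [7]. For $N\ge1$, let
$$\phi(x)=Nx^{(1)}+x^{(2)}\bmod 1,\qquad p_N(x)=1+\cos(2\pi K\phi(x)).$$
A point has class $k$ if $\phi(x)$ is within $1/(2K)$ of $k/K$. Replacing the coordinate $x^{(2)}$ by $\phi$ is a homeomorphism of the torus, so each class is a connected band. The bands wind more tightly as $N$ grows.

Draw $n$ labeled points and a test point independently from $p_N$. Let $\mathrm{Acc}_{N,h}$ be the probability that the test point is classified correctly, for any measurable choice of minimizer. The generator $q_N$ may depend on $p_N$, but not on the labeled sample.

**Theorem 2.** *Consider continuous generator densities with $p_N/r\le q_N\le\bar q$.*

1. *If $r<r_K$, then for all $n,\lambda,\bar q$ and every such sequence $(q_N)$,*
$$\limsup_{N\to\infty}\ \limsup_{h\to0}\ \mathrm{Acc}_{N,h}\le1/K .$$
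2. *If $r>r_K$ and $0<\eta<1$, there are $\lambda$, $\bar q$ and such a sequence for which, for all $N$ and all $n\ge2K\log(2K/\eta)$,*
$$\liminf_{h\to0}\ \mathrm{Acc}_{N,h}\ge1-\eta .$$

*Proof.* **Below the threshold.** Corollary 1 applies. By (3), $m>0$ implies $Ke^m<r<eK$, and $m<0$ implies $|m|\le\bar q/\lambda$. Hence $0<\kappa_0\le\kappa\le\kappa_1$, with bounds independent of $N$.

Shift the test point $x$ by $j/(NK)$ in its first coordinate, for $j=0,\dots,K-1$. Each shifted point has density $p_N$, and the $K$ points have different classes. If the distances $d_G(x,x_i)$ differ pairwise by more than $2\kappa_1/N$, all $K$ points have the same nearest labeled point. Only one of them is then classified correctly for small $h$. Since $p_N\le2$, Fatou's lemma gives
$$\limsup_{h\to0}\mathrm{Acc}_{N,h}\le\frac1K+n^2\sup_{x,a}\operatorname{vol}\big\{x':|d_G(x,x')-a|\le2\kappa_1/N\big\}.$$

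Suppose the supremum does not tend to zero. By Arzelà–Ascoli, some sequence of the functions $d_G(x,\cdot)$, with base points tending to a point $x_\infty$, converges uniformly to a Lipschitz function $\psi$ that has a level set of positive volume. A path to the base point must leave every ball not containing that point. Passing to the limit,
$$\min_{|x''-x'|\le t}\psi(x'')\le\psi(x')-\kappa_0t\qquad\text{for }x'\ne x_\infty\text{ and small }t.$$
So $\nabla\psi\ne0$ almost everywhere. But the gradient of a Lipschitz function vanishes almost everywhere on each level set, a contradiction.

**Above the threshold.** Let $\epsilon=\eta/2$ and choose $\lambda$ as in (4). Set $q_N=f(p_N)$, where
$$f(t)=t/r\quad(t\ge\epsilon),\qquad f(t)=\epsilon/r+\beta(\epsilon-t)\quad(t\le\epsilon).$$
At $\beta=0$ the total mass is at most $(1+\epsilon)/r<1$, so some $\beta>0$ normalizes $q_N$. This value does not depend on $N$, because $\phi$ is uniformly distributed under the volume measure.

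By Proposition 1, the values $(t,f(t))$ are undecided for small $t$ and decided for $t\ge\epsilon$. Since $f$ decreases on $[0,\epsilon]$, part 2 of the proposition gives $t_*\in(0,\epsilon]$ such that they are undecided below $t_*$ and decided above it. The islands are therefore the closures of the $K$ bands of $\{p_N>t_*\}$, and Assumption 1 holds almost surely.

The test point misses the bands with probability at most $\epsilon$. Some band has no labeled point with probability at most $Ke^{-n/(2K)}\le\eta/2$. Outside these events, Theorem 1 almost surely gives the correct prediction for small $h$. ∎

## 5 A Good Generator That Works

Theorem 2 requires the generator to undersample the data somewhere. The undersampled set can be very small, because an island carries a label at no cost however thin it is.

**Corollary 3.** *Let the data be clustered at level $\epsilon$, with exactly one labeled point per cluster. Let $r>r_K$ and let (4) hold. For every $\eta\in(0,1)$ there is a generator, independent of the labeled set, with*
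$$p/r\le q\le(1+\eta)p,$$
*such that for almost every position of the labeled points, the volume of the misclassified part of $F$ tends to zero as $h\to0$. Both $\mathrm{TV}(p,q)$ and $\mathrm{KL}(q\|p)$ are at most $\eta$.*

*Proof.* Let $\gamma>0$ be a lower bound on the Euclidean distances between clusters. Let $\kappa_1=\sqrt{1+\log 2K}$ and $0<\tau<\gamma/\kappa_1$. In each cluster $F_a$, choose a polygonal path that passes within $\tau$ of every point of $F_a$. Cover it by a connected finite union $O_a$ of open balls with closures in $F_a$. Since $d\ge2$, the volume of $O_a$ can be arbitrarily small.

Set $q=p/r$ on the sets $O_a$ and $q=(1+\eta')p$ elsewhere, with the volumes so small that the normalizing constant satisfies $\eta'\le\eta$. By Proposition 1, the islands are the $\overline{O_a}$. Outside them $p\le q\le2p$, so (3) gives $-\log2K\le m\le0$ and $1\le\kappa\le\kappa_1$.

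Every point of $F_a$ is therefore within $d_G$-distance $\kappa_1\tau<\gamma$ of $O_a$, and at distance at least $\gamma$ from the other clusters. For almost every position, the labeled point of $F_a$ either lies in $O_a$ or is the unique site closest to that island. Parts 1 and 2 of Theorem 1 give the island the correct class, and part 3 extends this class to $F_a$. ∎

Here the margins outside the thin islands are exponentially small in $1/h$, so the predictions there are correct but not confident.

## 6 Conclusions

For a Sobolev-regularized discriminator at a small length scale, the generator designs a metric, and the optimal discriminator clusters and classifies in that metric. Labels travel at no cost only where the generator undersamples the data by a factor greater than $r_K$. This is compatible with an almost perfect generator in total variation.

The analysis does not cover gradient descent, learned features, or the training of the generator. It gives no rate in $h$, and its unlabeled sample size is exponential in $d$. The value of $r_K$ is tied to the standard parameterization, in which the penalty shrinks the true logits toward the fake logit.

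## 7 Appendix

### 7.1 Proof of Proposition 1

Call a vector *diagonal* if it is a multiple of $\mathbf 1$. If $s<t$ and $se^{-s}=te^{-t}$, then $0<s<1<t$. The logarithmic mean of $s$ and $t$ equals $1$, so $s+t>2$. This gives the following fact.

$(*)$ If $z$ is not diagonal and $z_ke^{-z_k}$ does not depend on $k$, then its coordinates take two positive values, the larger exceeds $1$, $\sum_kz_k>2$, and $|z|^2>2$.

**The constant.** For $|\omega|=\sqrt K$ with $\omega\ne\mathbf 1$, the function $m\mapsto e^{-m}S(m\omega)$ is strictly convex and equals $K$ at zero. Hence $m\mathbf 1$ maximizes $S$ on its sphere exactly for $m\in[0,m_K]$, and it is the only maximizer when $m<m_K$. The second-order Lagrange condition at $m\mathbf 1$ is $e^m\le e^m/m$, so $m_K\le1$. The first-order condition shows that $(*)$ applies to any non-diagonal maximizer, so $m_K\ge\sqrt{2/K}$.

**Critical points.** A critical point of $W$ satisfies $\lambda z_k=\pi_k(p-qS)/(1+S)$. Thus $z_ke^{-z_k}$ does not depend on $k$, and
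$$p=qS+\lambda(1+S)\sum_kz_k.\tag{5}$$
Since the losses depend only on $S$, the Hessian at a critical point is $\operatorname{diag}(1-z_k)$ plus a multiple of $\pi\pi^\top$. If $z_j=z_k$, then $e_k-e_j$ is an eigenvector with eigenvalue $1-z_k$. By $(*)$, a non-diagonal minimizer therefore has a unique largest coordinate.

Along the diagonal, $W$ is strongly convex, because both losses are convex in $\log S$. So there is exactly one diagonal critical point $m\mathbf 1$, and it is given by (3). Its Hessian is positive along $\mathbf 1$ and equals $1-m$ on $\mathbf 1^\perp$. This proves part 3.

**Global minimizers.** A minimizer has least norm among vectors with the same $S$. This has two consequences.

- A diagonal minimizer has $S\le r_K$. Otherwise some vector of the same norm has larger $S$, and shrinking that vector gives the same $S$ with smaller norm.
- A non-diagonal minimizer has $S\ge r_K$. Indeed, write $S=Ke^{m'}$. Then $m'>0$ by $(*)$, and $|z|\le m'\sqrt K$. If $m'<m_K$, we get $S(z)<Ke^{|z|/\sqrt K}\le Ke^{m'}$, a contradiction.

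A point that is not decided has a diagonal minimizer, so (5) gives $p\le r_Kq+K(1+r_K)\lambda$. A point that is not undecided has either a non-diagonal minimizer or the minimizer $\mathbf 1$. In both cases that minimizer $z$ has $S(z)\ge r_K$ and $\sum_kz_k\ge2$, so $p\ge r_Kq+2(1+r_K)\lambda$. This proves part 1.

For part 2, keep this $z$, and suppose the objective $W'$ for $(p',q')$ has a diagonal minimizer $z'$. The function $W'-W$ is strictly decreasing in $S$. Adding the two optimality inequalities gives $S(z')\ge S(z)$, while $S(z')\le r_K\le S(z)$. Hence both inequalities are equalities, and $z'$ also minimizes $W$. But (5) cannot hold at $z'$ for both pairs of values. ∎

### 7.2 Proof of Theorem 1

It suffices to take any sequence of minimizers with $h\to0$ and prove the conclusions eventually along a subsequence, with one fixed $Y$. The constants $c,C>0$ do not depend on $h$. Balls and $\operatorname{dist}$ are Euclidean, $v^\pm=\max(\pm v,0)$, and $\Gamma$ is the union of the sites.

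We use the weak and strong maximum principles and the interior gradient estimate [9]. We also use that, for $A>0$, the fundamental solution $\Phi_A$ of $A-h^2\Delta$ on $\mathbb R^d$ is positive and radially decreasing, with $h\log\Phi_A(t)=-\sqrt A\,t+o(1)$ uniformly for $h\le t\le1$.

#### The equations

Let $\sigma_i=\rho_h(\cdot-x_i)/(n\lambda)$, and let $W_h$ be $W$ with $p_h,q_h$ in place of $p,q$. Then
$$E(g):=J_h(g)/\lambda=\int\tfrac{h^2}2|\nabla g|^2+W_h(x,g)+\sum_i\sigma_i\ell_{y_i}(g).$$
Minimizers exist by the direct method, and they satisfy
$$(1-h^2\Delta)g=b+\sum_i\sigma_i\,(e_{y_i}-\pi(g)),\qquad|b|\le C.\tag{6}$$
The fundamental solution of $1-\Delta$ and its gradient are integrable and decay exponentially. Inverting (6) therefore shows that $g$ is $C^1$ and that, with $R_h=Ch\log(1/h)$,
$$|g|+h|\nabla g|\le Ch^{-d}\ \text{ everywhere},\qquad|g|+h|\nabla g|\le C\ \text{ outside }\textstyle\bigcup_iB(x_i,R_h).\tag{7}$$

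For classes $k\ne j$, we always write $v=g_k-g_j$ and $\xi=e_k-e_j$. At $\bar g=g-v\xi/2$ the coordinates $j$ and $k$ agree, so $\xi\cdot\nabla_zW_h(x,\bar g)=0$ by symmetry. Hence $\xi\cdot\nabla_zW_h(x,g)=Vv$, where
$$V=\tfrac12\int_0^1\xi^\top\nabla_z^2W_h(x,\bar g+sv\xi/2)\,\xi\,ds.$$
Fix a constant $M$ with $|V|\le M-1$. Outside the balls $B(x_i,h)$,
$$-h^2\Delta v+Vv=0.\tag{8}$$

Every label is fitted, in the sense that for small $h$,
$$y_i=k\quad\Longrightarrow\quad v>1\text{ somewhere in }B(x_i,h).\tag{9}$$
Otherwise $1-\pi_k+\pi_j\ge1/4$ on that ball. Inverting (6) then gives $v(x_i)\ge ch^{-d}-C>1$, a contradiction.

#### Local limits

Let $x_h\to x_0\in\Omega\cup\bigcup_aO_a$, with $x_h$ at distance at least $3R_h$ from the labeled points. By (7), a subsequence of $g(x_h+h\,\cdot)$ converges locally uniformly to a bounded Lipschitz map $u$ on $\mathbb R^d$, and the gradients converge weakly.

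Let $W_0=W(x_0,\cdot)-\min W(x_0,\cdot)$, and let $\varphi$ be Lipschitz with compact support. Adding $\varphi((\cdot-x_h)/h)$ changes $E$ by $h^d$ times a quantity that converges to
$$\int\nabla u\cdot\nabla\varphi+\tfrac12|\nabla\varphi|^2+W_0(u+\varphi)-W_0(u).$$
We call a bounded Lipschitz $u$ an *entire minimizer* if this is nonnegative for all such $\varphi$. The same compactness and convergence hold for $g^\downarrow$, the vector of logits sorted in decreasing order.

**Lemma 1.** *Let $u$ be an entire minimizer. If $x_0$ is undecided, then $u\equiv z^*(x_0)$. If $x_0$ is decided and $u_1\ge\dots\ge u_K$, then $u_1>u_2$ everywhere.*

*Proof.* Let $z$ minimize $W_0$. Compare $u$ with $z+\chi(u-z)$, where $\chi$ increases linearly in the radius from $0$ on $B_R$ to $1$ outside $B_{R+1}$. Since $W_0(z')\le C|z'-z|^2$,
$$\int_{B_R}\tfrac12|\nabla u|^2+W_0(u)\le C\big(H(R+1)-H(R)\big),\qquad H(R):=\int_{B_R}|\nabla u|^2+|u-z|^2 .$$
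If $x_0$ is undecided, then $W_0(u)\ge c|u-z|^2$, so $H(R+1)\ge(1+c)H(R)$. Since $H(R)=O(R^d)$, this forces $H\equiv0$.

In the second case, $u_1-u_2$ is a nonnegative solution of an equation of the form (8). It is therefore positive or identically zero. If it is zero, then $W_0(u)\ge c$ everywhere. The left side above is then at least $cR^d$, while the right side is $O(R^{d-1})$. ∎

Uniqueness of the minimizer makes $z^*$ and $\kappa$ continuous on $\Omega$. Lemma 1 then shows that $g\to z^*$ and $V\to\kappa^2$ uniformly on compact subsets of $\mathcal X\setminus\Gamma$.

#### Decay away from the sites

Let $U_\delta=\{x:\operatorname{dist}(x,\Gamma)>\delta\}$. Constants multiplying $\delta$ below do not depend on $\delta$.

**Lemma 2.** *Let $\Gamma'$ be a nonempty union of sites, and let $\delta>0$ be small. For small $h$ there is a positive supersolution $w$ of (8) in $U_\delta$ such that $w\ge|v|$ within distance $\delta$ of $\Gamma'$, and $w(x)\le\exp(-(d_G(x,\Gamma')-C\delta)/h)$.*

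*Proof.* The function $d_G(\cdot,\Gamma')$ is Lipschitz, and its gradient has norm at most $\kappa$ almost everywhere in $\Omega$. Mollifying $(1-\delta)d_G(\cdot,\Gamma')$ gives a smooth $\psi$ within $\delta$ of it, with $|\nabla\psi|\le(1-\delta/2)\kappa$ on $\overline{U_\delta}$.

Let $w=\exp((C_0\delta-\psi)/h)$ with $C_0=2+\sup\kappa$. For small $h$,
$$-h^2\Delta w+Vw=(V-|\nabla\psi|^2+h\Delta\psi)\,w\ge0\quad\text{in }U_\delta.$$
Within distance $\delta$ of $\Gamma'$ we have $w\ge e^{\delta/h}\ge|v|$ by (7). The upper bound follows from the choice of $\psi$. ∎

Take $\Gamma'=\Gamma$. Since $V>0$ on $U_\delta$, the maximum principle gives $|v|\le w$ there. The interior gradient estimate gives $h|\nabla v(x)|\le C\sup_{B(x,h)}|v|$. As $\delta$ is arbitrary,
$$|v|+h|\nabla v|\le\exp\big(-(d_G(x,\Gamma)-o(1))/h\big)\tag{10}$$
uniformly on compact subsets of $\mathcal X\setminus\Gamma$.

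Fix $\delta_0$ so that the closed $2\delta_0$-neighborhoods of the sites are disjoint. For each site $T$, let $\chi_T$ be a Lipschitz cutoff equal to $1$ within distance $\delta_0$ of $T$ and to $0$ beyond distance $2\delta_0$. By (10), there is $c_1>0$ such that, for all $j,k,T$ and small $h$,
$$|v|+h|\nabla v|\le e^{-c_1/h}\quad\text{on }\{0<\chi_T<1\}.\tag{11}$$

#### The folding inequality

Exchanging $g_j$ and $g_k$ where $v<0$ preserves the unsupervised energy, but it creates a crease along $\{v=0\}$ that can be smoothed at a gain. The next lemma turns this into a lower bound on $v$.

Let $\chi:\mathcal X\to[0,1]$ be a fixed Lipschitz function, possibly reset to zero on finitely many $h$-dependent balls on whose boundaries $v>0$. Assume that on each $B(x_i,h)$ it is identically $0$ or identically $1$, and that it is $0$ there if $y_i=j$. Define
$$\Theta=\int_{\{0<\chi<1,\ v<0\}}v^2+h^2|\nabla v|^2,\qquad C_1=3\sqrt M.$$

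**Lemma 3.** *Fix $t\in(0,1/10)$. Suppose $\chi=1$ on $B=B(x,5t)$, and $B$ meets $B(x_i,h)$ only if $y_i=k$. The following hold for small $h$, uniformly in $x$.*

*(a) With $a=e^{-C_1t/h}\int_{B(x,t)}v^+$,*
$$\int_{B(x,t)}\big((a-v^+)^+\big)^2\le Ch^{-d}\,\Theta.$$

*(b) Fix $c'>0$. If $\Theta\le e^{-c_1/h}$, $2(d+2)C_1t<c_1$, and $v\ge c'$ somewhere in $B(x,t/2)$, then $v\ge e^{-2C_1t/h}$ throughout $B(x,t/2)$.*

*Proof.* Let $\tilde g=g+\chi v^-\xi$, which is Lipschitz. Where $\chi=1$, its coordinates $k$ and $j$ are $\max(g_k,g_j)$ and $\min(g_k,g_j)$. No label loss increases.

The remaining energy density is unchanged almost everywhere outside $\{0<\chi<1,\ v<0\}$. On that set it changes by at most $C(v^2+h^2|\nabla v|^2)$, because $\bar g$ is unchanged and orthogonal to $\xi$, and $W_h(x,\bar g+s\xi)=W_h(x,\bar g)+O(s^2)$. Thus $E(\tilde g)\le\min E+C\Theta$.

Write $\langle\varphi,\psi\rangle=\int_Bh^2\nabla\varphi\cdot\nabla\psi+M\varphi\psi$, with norm $\|\cdot\|$, and let $0\le\varphi\in H_0^1(B)$. The function $s\mapsto E(\tilde g+s\varphi\xi)$ has second derivative at most $Ch^{-d}\|\varphi\|^2$, and it never falls more than $C\Theta$ below its value at zero. Its derivative at zero therefore has absolute value at most $C(h^{-d}\Theta)^{1/2}\|\varphi\|$.

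On $B$, symmetry gives $\xi\cdot\tilde g=|v|$ and $\xi\cdot\nabla_zW_h(x,\tilde g)=V|v|$. Also $\xi\cdot\nabla\ell_k=\pi_k-\pi_j-1\le0$. Hence
$$\int_Bh^2\nabla|v|\cdot\nabla\varphi+V|v|\varphi\ge-C(h^{-d}\Theta)^{1/2}\|\varphi\|.$$
The Euler–Lagrange equation of $g$ gives $\int_Bh^2\nabla v\cdot\nabla\varphi+Vv\varphi\ge0$. Averaging the two inequalities and using $M-V\ge1$,
$$\langle v^+,\varphi\rangle\ge\int_Bv^+\varphi-C(h^{-d}\Theta)^{1/2}\|\varphi\|.$$

Let $\zeta\in H_0^1(B)$ solve $(M-h^2\Delta)\zeta=v^+$. Taking $\varphi=(\zeta-v^+)^+$ gives $\|(\zeta-v^+)^+\|^2\le Ch^{-d}\Theta$. By the maximum principle, the Dirichlet Green function of $B$ between two points of $B(x,t)$ is at least $\Phi_M(2t)-\Phi_M(4t)\ge e^{-C_1t/h}$. So $\zeta\ge a$ on $B(x,t)$, which proves (a).

For (b), recall that $|\nabla v|\le Ch^{-d-1}$. Thus $\int_{B(x,t)}v^+\ge h^C$, and so $a\ge4a'$ with $a'=e^{-2C_1t/h}$. If $v<a'$ at a point of $B(x,t/2)$, then $v^+<2a'$ on a ball of radius $ca'h^{d+1}$. Part (a) gives $h^C(a')^{d+2}\le e^{-c_1/h}$, which is false for small $h$. ∎

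#### The class of a site

**Lemma 4.** *Along a subsequence, each island $I=\overline O$ has a class $Y(I)$ with the following property. Let $O'$ be a nonempty connected open set with closure in $O$ that contains the labeled points of $I$. There are $c'>0$ and, for small $h$, finitely many open balls such that:*

- *their closures are disjoint, and their radii sum to $o(1)$;*
- *they cover $B(x_i,h)$ for every $x_i\in I$;*
- *$g_{Y(I)}-g_j\ge c'$ for all $j\ne Y(I)$, both on their boundaries and on the part of $O'$ outside them.*

*Proof.* Let $\alpha$ be a cutoff equal to $0$ on the balls $B(x_i,R_h)$ and to $1$ outside the balls $B(x_i,2R_h)$, with $|\nabla\alpha|\le1/R_h$. Set $\hat g=g+\chi_I\alpha\,(g^\downarrow-g)$.

Sorting preserves $W_h(x,g)$ and, almost everywhere, $|\nabla g|$. The label losses are unchanged. The region $\{0<\alpha<1\}$ costs at most $CR_h^d$ by (7), and the region $\{0<\chi_I<1\}$ costs an exponentially small amount by (11). Therefore
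$$E(\hat g)\le\min E+CR_h^d.\tag{12}$$

Let $Q\subset O$ be a compact neighborhood of $\overline{O'}$. Call $x\in Q$ *ambiguous* if it is at distance at least $3R_h$ from the labeled points and $g_1^\downarrow(x)-g_2^\downarrow(x)<c'$. We claim that, for some $c',L>0$ and all small $h$, each ambiguous point $x$ admits a change of $\hat g$ inside $B(x,Lh)$ that lowers $E$ by at least $c'h^d$.

If not, choose counterexamples with $c'\to0$, $L\to\infty$ and $h\to0$. Since $\hat g=g^\downarrow$ on $B(x,R_h)$, rescaling gives a sorted entire minimizer at a decided point with $u_1(0)=u_2(0)$. This contradicts Lemma 1 and proves the claim.

Gains in disjoint balls add up. By (12), a maximal $2Lh$-separated set of ambiguous points has $O(\log^d(1/h))$ elements. Take the balls of radius $3Lh$ around these points, together with the balls $B(x_i,3R_h)$ for $x_i\in I$. Whenever two closures meet, replace the two balls by one that contains both and whose radius is the sum of theirs. The final balls have disjoint closures and total radius $o(1)$. Keep those that meet $O'$; their closures lie in $Q$.

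Consider the union of their boundary spheres with the part of $O'$ outside them. This set contains no ambiguous point, and it avoids every $B(x_i,3R_h)$. It is connected: each sphere meets $O'$, and a path in $O'$ can be rerouted along the spheres because $d\ge2$. So one class has the largest logit on the whole set, with margin at least $c'$.

Any two choices of $O'$ lie in a third, so they give the same class for small $h$. Pass to a subsequence on which this class is constant. ∎

For a site $T=\{x_i\}$, set $Y(T)=y_i$.

**Lemma 5.** *Let $k=Y(T)$ and $j\ne k$, and let $\delta>0$ be small. For small $h$, we have $v\ge e^{-C\delta/h}$ at all points within distance $3\delta$ of $T$. If $T$ is an island, points within $51\delta$ of its labeled points are excepted.*

*Proof.* Use Lemma 3(b) with $t=10\delta$. In both cases below, (11) gives $\Theta\le e^{-c_1/h}$.

If $T=\{x_i\}$, take $\chi=\chi_T$ and $x=x_i$, and use (9).

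If $T$ is an island, apply Lemma 4 with a set $O'$ that comes within $\delta$ of every point of $T$. Let $\chi$ be $\chi_T$, reset to zero on those balls of Lemma 4 that contain labeled points. For any point $x$ in the statement, $\chi=1$ on $B(x,5t)$, and $B(x,t/2)$ contains a point where $v\ge c'$. ∎

For small $\delta$, the excepted points lie inside the island, by Assumption 1(3).

**Proof of part 1.** Suppose an island $I$ contains a labeled point $x_i$ but none of class $j=Y(I)$. Put $k=y_i$ and $\chi=\chi_I$. By (9), (11) and Lemma 3(b), we have $g_k>g_j$ on a fixed ball around $x_i$. This contradicts Lemma 4. ∎

#### Propagation from the nearest site

**Lemma 6.** *Let $x_0\notin\Gamma$, and suppose all its $d_G$-nearest sites have class $k$. For $j\ne k$ and $\eta>0$, there is a neighborhood of $x_0$ on which $v\ge\exp(-(d_G(x_0,\Gamma)+\eta)/h)$ for small $h$.*

*Proof.* Let $D=d_G(x_0,\Gamma)$, and let $\Gamma'$ be the union of the sites of other classes. We may assume $d_G(x_0,\Gamma')>D+3\eta$. For small $\delta$, take $w$ from Lemma 2, or $w=0$ if $\Gamma'$ is empty. By Lemmas 2 and 5, the supersolution $u=v+w$ is nonnegative on $\partial U_\delta$, and hence in $U_\delta$.

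Choose a path from $x_0$ to $\Gamma$ of $\kappa$-length at most $D+\eta/4$. Stop it at the first point $x'$ with $\operatorname{dist}(x',\Gamma)=2\delta$. For small $\delta$, the site near $x'$ has class $k$. Lemma 5 gives $u\ge e^{-C\delta/h}$ near $x'$.

We carry this bound back along the path. Suppose $B(x'',2\tau)\subset U_\delta$, $V\le A$ on this ball, and $u\ge a>0$ on $B(x'',h)$. On the annulus between the two balls, $(A-h^2\Delta)u\ge0$. The maximum principle gives
$$u(x)\ge a\,\frac{\Phi_A(|x-x''|)-\Phi_A(2\tau)}{\Phi_A(h)}.$$
Thus $u(x)\ge a\exp(-(\sqrt A\,|x-x''|+o(1))/h)$ for $|x-x''|\le3\tau/2$.

Apply this at finitely many consecutive points of the path, spaced at most $\tau$ apart. Since $V\to\kappa^2$ and $\kappa$ is continuous, the sum of the exponents approximates the $\kappa$-length of the path when $\tau$ is small. So $u\ge\exp(-(D+\eta/2+C\delta)/h)$ near $x_0$. For small $\delta$ we also have $w\le\exp(-(D+2\eta)/h)$ there, and subtracting $w$ proves the lemma. ∎

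**Proof of part 3.** For each $k$, the points in the statement form a compact set. Each of them has a neighborhood on which $v>0$ for small $h$. This follows from Lemma 5 if the point lies in an island, and from Lemma 6 otherwise. Take a finite subcover. ∎

#### Linkage

**Proof of part 2.** Let $\Gamma_1$ be the union of the sites in $\mathcal T$, let $\Gamma_2$ be the union of the others, and put $d_i=d_G(\cdot,\Gamma_i)$. Let $\Lambda=d_G(T,T')>0$, so that $d_1+d_2\ge\Lambda$. Choose $\theta\in(0,\Lambda/10)$ so that every other pair across the cut is at distance at least $\Lambda+6\theta$. By the triangle inequality,
$$d_2(x)<d_1(x)\ \text{ and }\ d_1(x)+d_2(x)\le\Lambda+5\theta\quad\Longrightarrow\quad T'\text{ is the unique nearest site to }x.\tag{13}$$
Suppose that $j=Y(T)$ differs from $k=Y(T')$.

*Folding is cheap.* Let $\chi$ be a Lipschitz function of $d_1-d_2$ that equals $1$ when $d_1-d_2\le\theta$ and $0$ when $d_1-d_2\ge2\theta$. It vanishes near all labeled points, since they lie in $\Gamma_2$. The compact set $Z=\{\theta\le d_1-d_2\le2\theta\}$ avoids $\Gamma$.

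On the compact part of $Z$ where $d_1+d_2\le\Lambda+5\theta$, (13) and Lemma 6 give $v>0$. On the rest of $Z$, we have $d_G(\cdot,\Gamma)=d_2\ge(\Lambda+3\theta)/2$. So (10) gives, for small $h$,
$$\Theta\le e^{-(\Lambda+2\theta)/h}.$$

*The sign change is too large for this cost.* Take a small $s>0$ and a path from $T$ to $T'$ of $\kappa$-length at most $\Lambda+s$. Let $x$ and $x'$ be points on it at lengths $\Lambda/2-s$ and $\Lambda/2+2s$ from the start. Then $d_1(x)\le\Lambda/2-s$, so all nearest sites of $x$ lie in $\mathcal T$. Likewise $d_2(x')\le\Lambda/2-s$, and by (13) the nearest site of $x'$ is $T'$.

Between $x$ and $x'$, the path stays in the compact set $\{d_G(\cdot,\Gamma)\ge\Lambda/4\}$. On this set $\kappa\ge c_2$, with $c_2>0$ independent of $s$. Hence $|x-x'|\le3s/c_2$. Put $t=4s/c_2$, and take $s$ so small that $t<1/10$, $C_1t<\theta$, and $\chi=1$ on $B(x,5t)$.

By Lemma 6, $v<0$ on a fixed neighborhood of $x$, and $v\ge e^{-(\Lambda-s)/(2h)}$ on a fixed neighborhood of $x'$. Lemma 3(a) now gives
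$$c\,e^{-(\Lambda+2C_1t)/h}\le Ch^{-d}e^{-(\Lambda+2\theta)/h},$$
which is false for small $h$. This completes the proof of Theorem 1. ∎

### 7.3 On Assumption 1 and Finite Samples

Take the GAN losses with $K=2$, and let $p$ and $q$ be smooth. By Sard's theorem, for almost every $\lambda$ the number $(2+4e)\lambda$ is a regular value of $p-2e\,q$ that is not attained at a labeled point. The corresponding closed superlevel set is a compact manifold with boundary, so it has finitely many components, each the closure of its connected interior. By Proposition 1, Assumption 1 holds.

Now let $p_h$ come from $n_U$ i.i.d. samples. At each point it is an average of variables bounded by $Ch^{-d}$, with variance at most $Ch^{-d}$. Bernstein's inequality bounds the probability of a deviation $\eta\le1$ by $2\exp(-cn_Uh^d\eta^2)$. Since $\rho_h$ is $Ch^{-d-1}$-Lipschitz, a union bound over a grid of mesh $h^{d+2}$ controls the supremum. The same applies to $q_h$.

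So if both sample sizes are $\gg h^{-d}\log(1/h)$, the left side of (2) is at most some deterministic $\eta_h\to0$ with probability tending to one. The proof of Theorem 1 applies to every sequence obeying this bound, so its conclusions hold with probability tending to one.

### 7.4 Other Kernels

Let $\hat k:\mathbb R^d\to(0,1]$ be continuous with $\hat k(0)=1$. Replace the penalty in (1) by $\frac\lambda2\sum_{\nu\in\mathbb Z^d}|g_\nu|^2/\hat k(h\nu)$, where the $g_\nu$ are the Fourier coefficients of $g$. This includes the Gaussian and Laplace kernels of bandwidth $h$, normalized to have integral one.

**Proposition 2.** *For any global minimizers $g^h$ of the modified objective, the distance from $g^h(x)$ to the set of global minimizers of $W(x,\cdot)$ tends to zero in measure.*

*Proof.* Choose a bounded measurable selection of minimizers of $W(x,\cdot)$. Approximate it in $L^2$ by a continuous map with arbitrarily small loss at each labeled point, and approximate that map uniformly by a trigonometric polynomial. On a fixed polynomial, the penalty converges to $\frac\lambda2\int|g|^2$. Hence $\limsup J_h(g^h)/\lambda\le\int\min_zW(x,z)$.

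Conversely, $J_h(g^h)/\lambda\ge\int W_h(x,g^h)$, which bounds $g^h$ in $L^2$. The losses grow at most linearly, and $p_h\to p$, $q_h\to q$ in $L^2$. Therefore $\int\big(W(x,g^h)-\min_zW(x,z)\big)\to0$. The claim follows because each $W(x,\cdot)$ is continuous and coercive. ∎

The decided region and the constant $r_K$ are thus the same for all these kernels. We have proved the metric and linkage description only for the Sobolev penalty.
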